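# Solving Markov Decision Processes in Time Nearly Linear in Their Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of simulator calls needed to solve a Markov decision process (MDP) is well understood. For discounted MDPs at low accuracy and for average-reward MDPs, however, the sample-optimal algorithms store an empirical model, and solving that model takes polynomially longer than drawing the samples. We show that this overhead is unnecessary. Let $N$ be the number of state–action pairs and $H=(1-\gamma)^{-1}$ the effective horizon. First, we give a stochastic primal–dual method that finds a deterministic policy, $\varepsilon$-optimal from every state, in $\tilde O(NH^3/\varepsilon^2)$ time and $\tilde O(N)$ memory, for every $\varepsilon\in(0,H]$. Second, we solve weakly communicating average-reward MDPs with optimal bias span at most $b$ in $\tilde O(Nb/\varepsilon^2)$ time and $\tilde O(N)$ memory. Both running times match the sample lower bounds up to logarithms. Finally, when the transition matrix $P$ is known, we solve discounted MDPs to high accuracy in time $\tilde O(\mathrm{nnz}(P)+NH)$, improving on $\tilde O(\mathrm{nnz}(P)+NH^2)$.

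## 1 Introduction

Computing a good policy from a simulator is a basic problem of reinforcement learning. Consider an MDP with $S$ states, $N$ state–action pairs, rewards in $[0,1]$ and effective horizon $H$. Finding an $\varepsilon$-optimal policy requires $\Omega(NH^3/\varepsilon^2)$ samples (Azar et al., 2013; Sidford et al., 2018b). Up to logarithms, this many suffice for all $\varepsilon\le H$ (Li et al., 2020). For average rewards the corresponding rate is $Nb/\varepsilon^2$, where $b$ bounds the span of the optimal bias (J. Wang et al., 2022; Zurek & Chen, 2024).

These upper bounds come from building an empirical MDP and then solving it. Value iteration needs about $H$ passes over the stored samples to do so, and interior-point methods add a polynomial dependence on $S$.

Model-free methods use $\tilde O(N)$ memory and $\tilde O(1)$ time per sample, but so far they have needed more samples. The best bounds we know are $\tilde O(NH^3/\varepsilon^2+NH^2)$ for discounted rewards (Jin et al., 2024) and $\tilde O(Nb^2/\varepsilon^2)$ for average rewards (Lee et al., 2025). The first is optimal only for $\varepsilon\lesssim\sqrt H$ and loses a factor $H$ at constant relative accuracy. The second always loses a factor $b$. This leaves an open question: *can one algorithm be optimal in samples, time and memory at every accuracy?*

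We answer yes, up to logarithmic factors. Our method works with the linear program
$$
\max_{\mu\ge0,\ \|\mu\|_1=1}\ \langle\mu,r\rangle\qquad\text{s.t. inflow equals outflow at every state.}
$$
We dualize its $S$ flow constraints and learn their multipliers online from sampled transitions.

**Contributions.** One theorem (Theorem 6.3) yields the three bounds below. Logarithmic factors are omitted, and $\mathrm{nnz}(P)$ counts nonzero transition probabilities.

| Setting | Previous time | This paper | Sample lower bound |
|---|---|---|---|
| Discounted, simulator | $NH^3/\varepsilon^2+NH^2$ | $NH^3/\varepsilon^2$ | $NH^3/\varepsilon^2$ |
| Average reward, simulator | $Nb^2/\varepsilon^2$ | $Nb/\varepsilon^2$ | $Nb/\varepsilon^2$ |
| Discounted, known $P$ | $\mathrm{nnz}(P)+NH^2$ | $\mathrm{nnz}(P)+NH$ | not applicable |

1. For discounted MDPs, we close the gap between model-free and model-based methods over the whole range of $\varepsilon$.
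2. For average-reward MDPs, we obtain running time linear in the bias span. The time is therefore also linear in the diameter or the mixing time.
3. For known transitions, we reduce the horizon dependence in the high-accuracy bound of Jin et al. (2024) from quadratic to linear.

**Technical challenges and overview.** The multipliers $v$ are value functions and have size $H$. A Euclidean analysis therefore pays a variance of $H^2$ per transition. The relevant quantity is the mean of $(v(s')-v(s))^2$, which is only $O(H)$ when $v$ is the value function of the policy generating the transitions. We make the dual player pay for this quantity, so that it covers the second-order term in the primal player's regret. This penalty is the quadratic form of an *undirected* graph Laplacian. The dual player's history can thus be compressed to $\tilde O(S)$ edges, and its next move computed in $\tilde O(S)$ time.

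The linear program only yields a randomized policy for one initial distribution. We make the policy deterministic with a random spanning tree. We then use the multipliers to certify the states where it is nearly optimal, fix the actions there, and repeat.

**Outline.** Section 2 reviews earlier work, Section 3 states the graph algorithms we use, and Section 4 fixes the model. Section 5 analyzes the primal–dual method. Section 6 derives the three bounds. Supporting proofs are in the appendices.

## 2 Literature Review

**Model-based methods** attain the optimal discounted sample complexity (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). For average rewards, optimal rates are known in terms of the mixing time (Jin & Sidford, 2021; S. Wang et al., 2024) and the bias span (J. Wang et al., 2022; Zurek & Chen, 2024). Zurek & Chen (2026) determine the minimax rates for an oblivious simulator up to constants. Our logarithmic factors are worse than theirs, and our concern is time and memory.

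**Variance-reduced value iteration** is optimal in time and samples for $\varepsilon\le1$ (Sidford et al., 2018b) and, with truncation, for $\varepsilon\lesssim\sqrt H$ (Jin et al., 2024). Model-free average-reward methods are quadratic in the span (Zhang & Xie, 2023; Lee et al., 2025). For known $P$, classical value iteration takes time $\tilde O(\mathrm{nnz}(P)H)$. Sampling reduces this to $\tilde O(\mathrm{nnz}(P))$ plus $\tilde O(NH^3)$ (Sidford et al., 2018a), $\tilde O(NH^2)$ (Jin et al., 2024), or $\tilde O(H\sqrt{N\,\mathrm{nnz}(P)})$ (Jin et al., 2025). Our bound is at least as good as each of these. The interior-point bound $\tilde O(NS+S^{2.5})$ of van den Brand et al. (2021) is incomparable.

**Stochastic primal–dual methods** are the closest in form to ours (M. Wang, 2017; Jin & Sidford, 2020; Tiapkin & Gasnikov, 2021). Jin & Sidford (2020) obtain time $\tilde O(NH^4/\varepsilon^2)$ for a fixed initial distribution and $\tilde O(Nt_{\rm mix}^2/\varepsilon^2)$ for mixing MDPs.

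**Borrowed techniques.** Our primal update is a variant of Prod (Cesa-Bianchi et al., 2007). The dual analysis combines the be-the-leader inequality (Kalai & Vempala, 2005), leave-one-out stability (Koren & Levy, 2015) and the log-determinant potential (Hazan et al., 2007). The compression uses merge-and-reduce (Bentley & Saxe, 1980). Our variance bounds are forms of the total-variance argument of Azar et al. (2013). Feinberg & Rothblum (2012) study how randomized policies split into deterministic ones. Fixing a policy where it is nearly optimal goes back to Ornstein (1969).

## 3 Preliminaries

### 3.1 Laplacian Algorithms

A *Laplacian* on $S$ vertices is a nonnegative combination of matrices $(\mathbf e_{s'}-\mathbf e_s)(\mathbf e_{s'}-\mathbf e_s)^\top$, one per edge. In the next two statements, $\tilde O$ also hides logarithms of the ratios between nonzero matrix entries. These are polylogarithmic in our application.

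**Theorem 3.1** (Sparsification; Spielman & Srivastava, 2011). *Let $L$ be a Laplacian with $m$ edges and let $\zeta,\delta\in(0,1)$. In time $\tilde O((m+S)/\zeta^2)$ one can compute a Laplacian $L'$ with $\tilde O(S/\zeta^2)$ edges such that $L\preceq L'\preceq(1+\zeta)L$ with probability at least $1-\delta$.*

This is the usual high-probability form of their theorem, rescaled to make the error one-sided.

**Theorem 3.2** (Box-constrained Newton method; Cohen et al., 2017). *Let $f:\mathbb R^S\to\mathbb R$ be convex, and suppose that:*

- *its Hessian is symmetric and diagonally dominant, with nonpositive off-diagonal entries and at most $m\ge S$ nonzero entries;*
- *its value, gradient and Hessian can be computed in time $O(m)$;*
- *$\nabla^2f(x)\preceq e^2\nabla^2f(y)$ whenever $\|x-y\|_\infty\le1$;*
- *the set $\{f\le f(0)\}$ has $\ell_\infty$-diameter at most $d_\infty$, where $d_\infty\ge1$.*

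*Then a randomized algorithm finds $x$ with $f(x)\le\min f+\zeta$ in time $\tilde O\big(m\,d_\infty\log(2+(f(0)-\min f)/\zeta)\big)$.*

Repeating the algorithm and keeping the best output reduces its failure probability to $\delta$, at the cost of a factor $O(\log(1/\delta))$.

### 3.2 Random Spanning Trees

Consider a Markov chain on $S$ states and a root $\dagger$ that is reachable from every state. Its edges may carry labels, and parallel edges are allowed. The weight of a spanning tree directed towards $\dagger$ is the product of its edge probabilities.

**Theorem 3.3** (Matrix-tree theorem; Wilson, 1996). *The total weight of these trees is $\det(I-K)$, where $K$ is the transition matrix restricted to the non-root states. Wilson's algorithm samples a tree with probability proportional to its weight. It uses $O(S)$ memory and at most $S$ random walks, each stopped no later than its arrival at $\dagger$.*

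## 4 Problem Settings

**Setup.** The MDP has $S$ states and $N\ge S$ state–action pairs. Pair $i$ has a state $s_i$, a known reward $r_i\in[0,1]$ and a next-state distribution $P_i$. We write $P_iv=\mathbb E_{s'\sim P_i}v(s')$, fix $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$.

A stationary policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. The optimal value $V^*$ is the fixed point of
$$\mathcal Tv(s)=\max_{i:s_i=s}(r_i+\gamma P_iv).$$
The gap of pair $i$ is $\Delta_i=V^*(s_i)-r_i-\gamma P_iV^*\ge0$, and $\Delta^\pi(s)$ is its mean under $\pi(\cdot\mid s)$.

We call $U$ a *supersolution* if $\mathcal TU\le U$. Since $\mathcal T$ is a monotone contraction, every supersolution dominates $V^*$, and $W\le\mathcal TW$ implies $W\le V^*$. The pointwise minimum of two supersolutions is a supersolution.

**Structural assumptions.** Write $\mathrm{sp}(v)=\max v-\min v$.

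**Assumption 4.1** (Access). A draw from $P_i$ takes unit time. So do real arithmetic, exponentials, logarithms and uniform random numbers. Memory is counted in words.

**Assumption 4.2** (Scale). We are given $1\le B\le Q\le H$ with $\mathrm{sp}(V^*)\le B$ and $\|V^*\|_\infty\le Q$.

The choice $B=Q=H$ is always valid. Smaller values are used for the average-reward and known-transition results.

**Objectives.** We seek a deterministic policy $\sigma$ that is *$\varepsilon$-optimal*, meaning $V^\sigma\ge V^*-\varepsilon$ at every state. The notation $\tilde O$ hides polylogarithmic factors in $N$, $H$, $1/\varepsilon$ and $1/\delta$.

We analyze an idealized execution in which the subroutines of Section 3 never fail and every walk runs to completion. The proof of Theorem 6.3 removes this idealization.

## 5 Learning the Multipliers for One Initial Distribution

Fix a distribution $\rho$ on states. Define the restart kernel and the normalized values by
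$$
\tilde P_i=\gamma P_i+(1-\gamma)\rho,\qquad J^\pi=\langle\rho,V^\pi\rangle/H,\qquad J^*=\langle\rho,V^*\rangle/H .
$$
For a distribution $\mu$ on pairs, draw $i\sim\mu$ and $s'\sim\tilde P_i$, and set
$$
\ell(\mu,v)=\mathbb E[v(s')-v(s_i)],\qquad D(\mu,v)=\mathbb E[(v(s')-v(s_i))^2].
$$
Both are linear in $\mu$ and unchanged when a constant is added to $v$. The Lagrangian is $\langle\mu,r\rangle+\ell(\mu,v)$.

### 5.1 Properties of the Lagrangian

Every multiplier vector gives an upper bound on $V^*$ at all states.

**Lemma 5.1** (Weak duality). *If $r_i+\tilde P_iv-v(s_i)\le\lambda$ for all $i$, then $U=v-\langle\rho,v\rangle+H\lambda$ is a supersolution. In particular, $\lambda\ge J^*$.*

*Proof.* We have $r_i+\gamma P_iU-U(s_i)=r_i+\tilde P_iv-v(s_i)-\lambda\le0$ and $\langle\rho,U\rangle=H\lambda$. ∎

For $\eta>0$, define the penalized value
$$
\Psi(\mu)=\min_{\mathrm{sp}(v)\le1/(8\eta)}\Big\{(1+4\eta)\langle\mu,r\rangle+\ell(\mu,v)+12\eta D(\mu,v)\Big\}.
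$$
The next lemma shows that $\Psi$ detects a bad policy despite the penalty.

**Lemma 5.2** (Policy extraction). *Let $\eta\le1/(240Q)$. Let $\mu$ have full support, and let $\pi(\cdot\mid s)$ be $\mu$ conditioned on $s_i=s$. Then*
$$
\Psi(\mu)\le J^*-\tfrac12(J^*-J^\pi)+124\,\eta BQ/H .
$$

*Proof.* We drop $\mu$ from $\ell$ and $D$. Put
$$
h=V^*-\min V^*\in[0,B]^S,\qquad q=V^*-V^\pi\in[0,Q]^S,
$$
and let $\xi=J^*-J^\pi\ge0$, $\bar r=\langle\mu,r\rangle$ and $\bar\Delta=\langle\mu,\Delta\rangle$. The Bellman equations give
$$
h-\tilde P^\pi h=r^\pi+\Delta^\pi-J^*,\qquad q-\tilde P^\pi q=\Delta^\pi-\xi. \tag{1}
$$
Averaging over the state marginal of $\mu$ yields $\ell(h)=J^*-\bar r-\bar\Delta$ and $\ell(q)=\xi-\bar\Delta$.

For every $f$, expanding the square gives $D(f)-\ell(f^2)=2\,\mathbb E_{s\sim\mu}[f(s)(f-\tilde P^\pi f)(s)]$. Hence (1) implies
$$
D(h)-\ell(h^2)\le2B(\bar r+\bar\Delta),\qquad D(q)-\ell(q^2)\le2Q\bar\Delta. \tag{2}
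$$

Let $a=60\eta$ and $\beta=4\eta+2aB$. Then $aQ\le1/4$ and $\beta\le124\eta B\le1$. Take
$$
v=(1+\beta)h-\tfrac12q-a(h^2+q^2).
$$
The map $z\mapsto(1+\beta)z-az^2$ is $2$-Lipschitz on $[0,B]$, and $z\mapsto z/2+az^2$ is $1$-Lipschitz on $[0,Q]$. Therefore $\mathrm{sp}(v)\le3Q\le1/(8\eta)$, and Cauchy–Schwarz gives $D(v)\le5(D(h)+D(q))$. Substituting $v$ and using (2),
$$
\Psi(\mu)\le(1+4\eta)\bar r+(1+\beta)(J^*-\bar r-\bar\Delta)+\tfrac12(\bar\Delta-\xi)+2aB(\bar r+\bar\Delta)+2aQ\bar\Delta .
$$
The coefficient of $\bar r$ is zero. The coefficient of $\bar\Delta$ is at most $2aQ-\frac12\le0$. So $\Psi(\mu)\le(1+\beta)J^*-\xi/2$, and the claim follows from $J^*\le Q/H$. ∎

**Lemma 5.3** (Deterministic policies). *Given a stationary policy $\pi$, one can sample a deterministic policy $\sigma$ with $\mathbb EV^\sigma=V^\pi$. This takes at most $S$ simulated walks, each of length at most a geometric variable of mean $H$.*

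*Proof sketch.* Run Wilson's algorithm on the chain of $\pi$ killed at rate $1-\gamma$, and read $\sigma$ off the tree. Unbiasedness follows from Cramer's rule. Appendix A.1 gives the full proof.

### 5.2 The Primal–Dual Algorithm

Given $\alpha\in(0,B]$ and $\delta\in(0,1)$, let $\eta=\alpha/(4000BQ)$. Let $R$ be the least power of two such that
$$
R\ge\frac{32H\Lambda}{\eta\alpha},\qquad\text{where }\Lambda=6\log(9NR/\delta).
$$
Thus $R=\tilde O(HQB/\alpha^2)$. The algorithm works with scaled multipliers $x=\eta v$. With $\kappa=16\log(4SR)$, its loss and regularizer are
$$
\varphi(z)=z+4z^2,\qquad \psi(x)=\|x\|_2^2+\sum_s\Big(e^{\kappa(x(s)-1/16)}+e^{-\kappa(x(s)+1/16)}\Big).
$$
Note that $0\le\psi(x)\le3S$ when $\|x\|_\infty\le1/16$.

**Algorithm 1** (Laplacian primal–dual method)

Initialize $w_1=\mathbf 1\in\mathbb R^N$, $G_0=0$ and $M_0=0$. For $t=1,\dots,R$:

1. Set $\mu_t=w_t/\|w_t\|_1$. Independently for $j=1,\dots,S$, draw $i\sim\mu_t$ and $s'\sim\tilde P_i$, and set $g_{t,j}=\mathbf e_{s'}-\mathbf e_{s_i}$.
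2. Define
$$F_t(x)=\psi(x)+\langle G_{t-1},x\rangle+4x^\top M_{t-1}x+\sum_{j=1}^S\varphi(\langle g_{t,j},x\rangle).$$
Let $F_t^-$ be $F_t$ without the term $j=S$, and let $x_t^-$ minimize it. Compute $x_t\in[-\frac18,\frac18]^S$ with $\|x_t-x_t^-\|_\infty\le1/(6R)$.
3. For every pair $i$, draw a fresh $s'\sim\tilde P_i$ and set
$$y_{t,i}=\eta r_i+x_t(s')-x_t(s_i),\qquad w_{t+1}(i)=\frac{w_t(i)}{1-y_{t,i}}.$$
4. Set $G_t=G_{t-1}+\sum_jg_{t,j}$. Write $K_t=\sum_jg_{t,j}g_{t,j}^\top$ and $L_t=K_1+\dots+K_t$. Without storing $L_t$, compute a Laplacian $M_t$ with $\tilde O(S)$ edges such that
$$M_{t-1}+K_t\preceq M_t\preceq2L_t. \tag{3}$$

After the loop, set
$$
\bar\mu=\frac1R\sum_t\mu_t,\qquad\bar v=\frac1{\eta R}\sum_tx_t,\qquad\lambda=\frac{\log\|w_{R+1}\|_1+\log(N/\delta)}{\eta R}.
$$
Let $\pi$ be the policy of $\bar\mu$, and draw $\sigma$ from it by Lemma 5.3. Output $\sigma$ and $U=\bar v-\langle\rho,\bar v\rangle+H\lambda$.

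Induction on (3) gives $M_t\succeq L_t$. Also $|y_{t,i}|\le\frac12$, so the weights stay positive.

**Lemma 5.4** (Implementation). *The minimizers of $F_t$ and $F_t^-$ lie in $[-\frac18,\frac18]^S$. The loop can be run in time $O(NR)+\tilde O(SR)$ with $O(N)+\tilde O(S)$ memory.*

*Proof sketch.* The exponential terms of $\psi$ confine the minimizers. Theorem 3.2 implements line 2, and Theorem 3.1 implements line 4. Appendix A.2 gives the full proof.

### 5.3 Duality Gap Upper Bound

**Theorem 5.5** (Duality gap). *The vector $U$ returned by Algorithm 1 is a supersolution with probability at least $1-\delta$. Moreover,*
$$\mathbb E\big[\langle\rho,U-V^\sigma\rangle_+\big]\le\alpha/8 .$$

**Proof overview.** Step 1 shows that the final weight bounds every Bellman residual of $\bar v$. Steps 2 to 4 bound the final weight in terms of $\Psi(\bar\mu)$. Step 5 applies Lemma 5.2.

**Step 1: Validity of the upper bound.** Let $\bar y_{t,i}=\eta r_i+\tilde P_ix_t-x_t(s_i)$ be the conditional mean of $y_{t,i}$. Since $(1-y)e^y\le1$, the nonnegative variable
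$$Z_i=\prod_t(1-y_{t,i})e^{\bar y_{t,i}}$$
has mean at most one. By construction,
$$
\eta R\big(r_i+\tilde P_i\bar v-\bar v(s_i)\big)=\log Z_i+\log w_{R+1}(i).
$$
Put $\lambda^\circ=\max_i(r_i+\tilde P_i\bar v-\bar v(s_i))$ and $Z=(\delta/N)\sum_iZ_i$. Then $\eta R(\lambda^\circ-\lambda)\le\log Z$ and $\mathbb EZ\le\delta$.

By Markov's inequality, $\lambda^\circ\le\lambda$ with probability at least $1-\delta$. Lemma 5.1 then gives the first claim. That lemma also shows that $\lambda^\circ\ge J^*$ always. Since $(\log Z)_+\le Z$,
$$
\mathbb E(J^*-\lambda)_+\le\frac1{\eta R}. \tag{4}
$$

**Step 2: Growth of the weights.** Let $\Phi_t(x)=\ell(\mu_t,x)+4D(\mu_t,x)$. For fixed $x$, this is the mean of $\varphi(\langle g_{t,j},x\rangle)$ given the earlier rounds.

For $|y|\le\frac12$ we have $(1-y)^{-1}\le1+y+2y^2$. For $y=\eta r_i+z$ we have $y+2y^2\le\eta(1+4\eta)r_i+\varphi(z)$. Apply $\log a\le a-1$ to each ratio $\|w_{t+1}\|_1/\|w_t\|_1$ and sum. This gives
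$$
\mathbb E\log\|w_{R+1}\|_1\le\log N+\eta R(1+4\eta)\,\mathbb E\langle\bar\mu,r\rangle+\sum_t\mathbb E\Phi_t(x_t). \tag{5}
$$

**Step 3: Loss of the multipliers.** Let $x_t^+$ minimize $F_t$, and let $m_t=\min F_t$. Set $F_0=\psi$, so that $m_0\ge0$. By (3), $F_t(x)\ge F_{t-1}(x)+\sum_j\varphi(\langle g_{t,j},x\rangle)$ for all $x$. Evaluating at $x_t^+$ gives
$$
\sum_j\varphi(\langle g_{t,j},x_t^+\rangle)\le m_t-m_{t-1}. \tag{6}
$$

Let $A_t=I+4L_t$, let $g=g_{t,S}$, and let $d=\varphi(\langle g,x_t^-\rangle)-\varphi(\langle g,x_t^+\rangle)$. The function $F_t(x)-x^\top A_tx$ is convex, $x_t^-$ minimizes $F_t^-$, and $\varphi$ is $3$-Lipschitz on $[-\frac14,\frac14]$. These three facts give, in order,
$$
\|x_t^--x_t^+\|_{A_t}^2\le F_t(x_t^-)-F_t(x_t^+)\le d\le3\|g\|_{A_t^{-1}}\|x_t^--x_t^+\|_{A_t}.
$$
Hence $d\le9\,g^\top A_t^{-1}g$.

Condition on the earlier rounds. Then $x_t^-$ is independent of $g$, while $x_t^+$ and $A_t$ are symmetric functions of the i.i.d. batch $g_{t,1},\dots,g_{t,S}$. Together with (6), this gives
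$$
\mathbb E\Phi_t(x_t^-)=\mathbb E\varphi(\langle g,x_t^-\rangle)\le\frac1S\,\mathbb E\big[m_t-m_{t-1}+9\,\mathrm{tr}(A_t^{-1}K_t)\big].
$$

Concavity of $\log\det$ gives $4\,\mathrm{tr}(A_t^{-1}K_t)\le\log\det A_t-\log\det A_{t-1}$. Since $\mathrm{tr}A_R\le9SR$, we have $\log\det A_R\le S\log(9R)$. Finally, the accuracy in line 2 ensures $\Phi_t(x_t)\le\Phi_t(x_t^-)+1/R$. Summing over $t$,
$$
\sum_t\mathbb E\Phi_t(x_t)\le\frac{\mathbb Em_R}{S}+\frac94\log(9R)+1. \tag{7}
$$

**Step 4: From sampled edges to the Lagrangian.** The minimizer in $\Psi(\bar\mu)$ depends on the data, so we need a uniform bound. For $\|u\|_\infty\le1/16$, write $z_{t,j}=\langle g_{t,j},u\rangle\in[-\frac18,\frac18]$ and
$$
Y(u)=\sum_{t,j}(z_{t,j}+8z_{t,j}^2)-SR\big(\ell(\bar\mu,u)+12D(\bar\mu,u)\big).
$$
On $[-\frac18,\frac18]$ we have $|z+8z^2|\le2|z|$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ therefore gives $e^{z+8z^2}\le1+z+12z^2$. Conditioning on one sample at a time shows that $\mathbb Ee^{Y(u)}\le1$ for each fixed $u$.

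Take a grid of $(R+1)^S$ points that covers the cube within $\ell_\infty$-distance $1/(16R)$. By Jensen's inequality, the expected maximum of $Y$ over the grid is at most $S\log(R+1)$. Moving $u$ to the grid changes each difference $u(s')-u(s)$ by at most $1/(8R)$. The maps $z+8z^2$ and $z+12z^2$ are $3$- and $4$-Lipschitz on $[-\frac18,\frac18]$, so $Y$ changes by at most $S$. Thus
$$\mathbb E\sup_uY(u)\le S\log(R+1)+S.$$

By (3), $m_R\le F_R(u)\le3S+\sum_{t,j}(z_{t,j}+8z_{t,j}^2)$. Choose $u=\eta v$, where $v$ attains $\Psi(\bar\mu)$ and is shifted so that $\|u\|_\infty\le1/16$. Combining with (5) and (7),
$$
\mathbb E\log\|w_{R+1}\|_1\le\eta R\,\mathbb E\Psi(\bar\mu)+\log N+\tfrac{13}4\log(9R)+5. \tag{8}
$$

**Step 5: Completing the proof.** We have $2\log(N/\delta)+\frac{13}4\log(9R)+6\le\Lambda$. So (4), (8) and the definition of $\lambda$ give
$$\mathbb E(\lambda-J^*)_+\le\mathbb E\Psi(\bar\mu)-J^*+\frac\Lambda{\eta R}.$$
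Lemma 5.2 applies because $\alpha\le B$, and Lemma 5.3 gives $\mathbb EJ^\sigma=\mathbb EJ^\pi$. Hence
$$
\mathbb E\Big[(\lambda-J^*)_++\tfrac12(J^*-J^\sigma)\Big]\le\frac{124\eta BQ}H+\frac\Lambda{\eta R}.
$$
Since $\langle\rho,U-V^\sigma\rangle=H(\lambda-J^\sigma)$, its positive part has mean at most
$$248\eta BQ+\frac{2H\Lambda}{\eta R}\le\frac\alpha{16}+\frac\alpha{16}.\qquad∎$$

## 6 Solving the MDP from Every State

### 6.1 From One Distribution to All States

Theorem 5.5 gives a policy that is good at most of the states in a chosen set. The next two lemmas let us identify those states and commit to the policy there.

**Lemma 6.1** (Evaluation). *Let $\sigma$ be deterministic, let $q=V^*-V^\sigma$, and let $\alpha\in(0,B]$. In time $\tilde O(SHQB/\alpha^2)$ and memory $\tilde O(S)$, one can compute $\hat V$ such that, with probability at least $1-\delta$,*
$$|\hat V(s)-V^\sigma(s)|\le\tfrac12(\alpha+q(s))\quad\text{for all }s.$$

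*Proof sketch.* The return from $s$ has variance at most $4Q(B+q(s))$, so a median of means suffices. Appendix B gives the full proof.

**Lemma 6.2** (Fixing actions). *Suppose $V^\sigma\ge V^*-\theta$ on a set $\Gamma$, where $\theta\ge0$. At each $s\in\Gamma$, delete all actions except $\sigma(s)$. Then the optimal value decreases by at most $\theta$ at every state.*

*Proof.* Let $\mathcal T'$ be the new Bellman operator, and let $W=\max(V^\sigma,V^*-\theta)$. If $W(s)=V^\sigma(s)$, the action $\sigma(s)$ shows that $\mathcal T'W(s)\ge W(s)$. Otherwise $s\notin\Gamma$, and
$$\mathcal T'W(s)\ge\mathcal T(V^*-\theta)(s)=V^*(s)-\gamma\theta\ge W(s).$$
Hence $W$ is a lower bound on the new optimal value. ∎

Given $\varepsilon\in(0,B]$ and $\delta\in(0,1)$, set
$$
k=\lfloor\log_2S\rfloor+1,\quad\alpha=\frac\varepsilon{5k},\quad n=\lceil8(k+\log(4/\delta))\rceil,\quad\delta_0=\frac\delta{8n},\quad B'=\min(2B,Q).
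$$

**Algorithm 2** (Halving, in policy mode or value mode)

All states start active. Repeat the following at most $n$ times, stopping when no state is active.

1. Run Algorithm 1 on the current MDP with parameters $(\alpha,\delta_0,B',Q)$ and with $\rho$ uniform on the active states. Let $(\sigma,U)$ be the output.
2. Compute $\hat V$ by Lemma 6.1 with the same parameters. Let $\Gamma$ be the set of active states with $\hat V(s)\ge U(s)-2\alpha$.
3. If $\Gamma$ contains at least half of the active states, deactivate $\Gamma$ and, in policy mode, fix the actions of $\sigma$ on $\Gamma$.

Policy mode returns the one remaining policy. Value mode returns the pointwise minimum of the vectors $U$.

**Theorem 6.3** (Main result). *Suppose Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,B]$. Each of the following holds with probability at least $1-\delta$:*

*(i) policy mode returns an $\varepsilon$-optimal deterministic policy;*

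*(ii) value mode returns a supersolution $U$ with $U\le V^*+\varepsilon$.*

*Both modes use $\tilde O(NHQB/\varepsilon^2)$ time and samples, and $O(N)+\tilde O(S)$ memory.*

*Proof.* In each iteration, $V^*$ and $q=V^*-V^\sigma$ refer to the current MDP. Call an iteration *valid* if $U$ is a supersolution and the bound of Lemma 6.1 holds.

*Correctness.* In a valid iteration, every $s\in\Gamma$ satisfies
$$
V^*(s)\le U(s)\le\hat V(s)+2\alpha\le V^*(s)-\tfrac12q(s)+\tfrac52\alpha .
$$
Thus $q(s)\le5\alpha$ and $U(s)\le V^*(s)+\varepsilon$.

At most $k$ deactivations can occur. While all iterations are valid, Lemma 6.2 shows that the optimal value has decreased by at most $5\alpha k=\varepsilon\le B$. So Assumption 4.2 continues to hold with $(B',Q)$, and the next iteration is valid with probability at least $1-2\delta_0$. All iterations are therefore valid with probability at least $1-\delta/4$. On this event, (i) and (ii) hold as soon as no state is active.

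*Termination.* Call an iteration *favorable* if $\langle\rho,U-V^\sigma\rangle\le\alpha/2$. Also count as favorable every iteration after termination or after an invalid iteration. By Theorem 5.5 and Markov's inequality, each iteration is favorable with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $n/2\ge k$ are favorable, except with probability $e^{-n/8}\le\delta/4$.

In a valid and favorable iteration, $U-V^\sigma\ge0$ has mean at most $\alpha/2$ over the active states. At least half of them therefore have $U(s)-V^\sigma(s)\le\alpha$. For each such state $q(s)\le\alpha$, so $\hat V(s)\ge V^\sigma(s)-\alpha\ge U(s)-2\alpha$. A deactivation therefore occurs, and $k$ deactivations empty the active set.

*Resources.* The bounds follow from Lemmas 5.3, 5.4 and 6.1. It remains to remove the idealization of Section 4. There are polynomially many subroutine calls and walks. Run each subroutine with a sufficiently small failure probability, and cap each walk at $\tilde O(H)$ steps. By a union bound, the real and idealized executions then coincide with probability at least $1-\delta/2$, at only logarithmic cost. We abort any execution that exceeds the stated resources. ∎

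### 6.2 Minimax Optimality for Discounted and Average Rewards

Taking $B=Q=H$ gives the first result.

**Corollary 6.4** (Discounted rewards). *For every $\varepsilon\in(0,H]$, an $\varepsilon$-optimal deterministic policy can be found with probability at least $1-\delta$, using $\tilde O(NH^3/\varepsilon^2)$ time and samples and $\tilde O(N)$ memory.*

In a weakly communicating MDP, the optimal gain $g^*$ is constant, and a bias vector $h^*$ solves
$$
g^*+h^*(s)=\max_{i:s_i=s}(r_i+P_ih^*). \tag{9}
$$

**Corollary 6.5** (Average rewards). *Suppose (9) holds with $\mathrm{sp}(h^*)\le b$ for a known $b\ge1$, and let $\varepsilon\in(0,1]$. With probability at least $1-\delta$, one can find a deterministic policy whose gain is at least $g^*-\varepsilon$ from every state. This uses $\tilde O(Nb/\varepsilon^2)$ time and samples and $\tilde O(N)$ memory.*

*Proof.* We use the reduction of J. Wang et al. (2022). Choose $\gamma$ so that $H=2b/\varepsilon$. Normalize $0\le h^*\le b$ and put $W=Hg^*+h^*$. By (9), $W-(1-\gamma)b\le\mathcal TW\le W$. Hence $W-b\le V^*\le W$, and so $\mathrm{sp}(V^*)\le2b$.

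Apply Theorem 6.3 with $B=2b$, $Q=H$ and accuracy $b$. The cost is $\tilde O(NH^2/b)=\tilde O(Nb/\varepsilon^2)$, and the policy satisfies $V^\sigma\ge Hg^*-2b$.

Let $\Pi$ be the Cesàro limit of the powers of $P^\sigma$. It is stochastic and satisfies $\Pi P^\sigma=\Pi$. The gain of $\sigma$ is therefore
$$\Pi r^\sigma=(1-\gamma)\Pi V^\sigma\ge g^*-\varepsilon.\qquad∎$$

**Remark 6.6** (Optimality). Each sample takes unit time, so sample lower bounds are also time lower bounds. Corollary 6.4 matches the discounted lower bound up to logarithms; see Y. Wang (2026, Theorem 6.5) for a version covering $\varepsilon\le H/64$. Corollary 6.5 matches the lower bound of J. Wang et al. (2022). They also show that $\mathrm{sp}(h^*)=O(t_{\rm mix})$ when every policy mixes in time $t_{\rm mix}$. We thus obtain time $\tilde O(Nt_{\rm mix}/\varepsilon^2)$, matching the lower bound of Jin & Sidford (2021).

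### 6.3 High Accuracy with Known Transitions

When $B=Q=1$, Theorem 6.3 reaches constant accuracy in time $\tilde O(NH)$. We now reduce the task of halving the error of a supersolution to such an instance.

**Theorem 6.7** (Known transitions). *Given $P$ and $\varepsilon\in(0,H]$, an $\varepsilon$-optimal deterministic policy can be computed with probability at least $1-\delta$ in time $\tilde O(\mathrm{nnz}(P)+NH)$. The dependence on $1/\varepsilon$ is polylogarithmic.*

*Proof.* After $O(\mathrm{nnz}(P))$ preprocessing, we can sample from any $P_i$ in logarithmic time. Suppose $U$ is a supersolution whose error $d=U-V^*$ is at most a known $u>0$. Initially we take $U\equiv H$ and $u=H$.

*Step 1: An auxiliary MDP.* In time $O(\mathrm{nnz}(P))$, compute
$$c_i=U(s_i)-r_i-\gamma P_iU\ge0,\qquad p_i=\min\{1,c_i/(4u)\}.$$
Add an absorbing state $\dagger$ with reward zero. Give pair $i$ the reward $(1-p_i)(1-\gamma)$. Let it move to $\dagger$ with probability $p_i$, and according to $P_i$ otherwise.

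The constant $1$ is a supersolution of this MDP, so its optimal value $W^*$ lies in $[0,1]$. Theorem 6.3(ii) with $B=Q=1$ gives, in time $\tilde O(NH)$, a supersolution $W\le W^*+1/16$. The function equal to $1$ on the original states and $0$ at $\dagger$ is also a supersolution. Taking the minimum with it, we may assume $W\le1$ and $W(\dagger)=0$.

For a vector $f$ on the original states, consider $1-f/(4u)$ extended by zero at $\dagger$. This is an auxiliary supersolution exactly when
$$
f(s_i)\le4up_i+(1-p_i)\gamma P_if\quad\text{for all }i. \tag{10}
$$

*Step 2: The update is a supersolution.* Let $f=4u(1-W)\ge0$. By (10), $f(s_i)\le c_i+\gamma P_if$. This says precisely that $U-f$ is a supersolution of the original MDP.

*Step 3: The error halves.* We claim that $\frac34d$ satisfies (10). This is clear when $p_i=1$. Otherwise $p_i=c_i/(4u)$. Using $0\le d\le u$, the right side of (10) is then at least
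$$
c_i-\tfrac14c_i+\tfrac34\gamma P_id=\tfrac34\big(d(s_i)+\Delta_i\big)\ge\tfrac34d(s_i).
$$
It follows that $W^*\le1-3d/(16u)$ on the original states. Hence $f\ge\frac34d-\frac u4$, and the new error satisfies $d-f\le u/2$.

*Step 4: Completing the proof.* Repeat $\lceil\log_2(H^2/\varepsilon)\rceil$ times, dividing $\delta$ among the repetitions. We reach $u\le\varepsilon/H$. Let $\sigma$ be greedy for the final $U$. Then
$$r^\sigma+\gamma P^\sigma U=\mathcal TU\ge V^*\ge U-u.$$
Applying $(I-\gamma P^\sigma)^{-1}$ gives $V^\sigma\ge U-Hu\ge V^*-\varepsilon$. ∎

## 7 Conclusion and Future Works

Up to logarithms, solving a discounted or weakly communicating MDP from a simulator takes no longer than drawing the necessary samples, and needs no more memory than a table of rewards. The same method solves known discounted MDPs in time $\tilde O(\mathrm{nnz}(P)+NH)$.

Several questions remain. Our constants and logarithmic factors are large, and an elementary replacement for the Laplacian routines would make the method more practical. Corollary 6.5 needs a known span bound and does not cover MDPs whose optimal gain varies across states. We also do not know whether the term $NH$ in Theorem 6.7 can be reduced.

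## References

- Agarwal, Kakade, Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bentley, Saxe (1980). Decomposable searching problems I. *J. Algorithms*.
- van den Brand, Lee, Liu, Saranurak, Sidford, Song, Wang (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Cohen, Mądry, Tsipras, Vladu (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*.
- Feinberg, Rothblum (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*
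- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Jin, Karmarkar, Sidford, Wang (2024). Truncated variance reduced value iteration. *NeurIPS*.
- Jin, Karmarkar, Sidford, Wang (2025). Reusing samples in variance reduction. Preprint.
- Jin, Sidford (2020). Efficiently solving MDPs with stochastic mirror descent. *ICML*.
- Jin, Sidford (2021). Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Koren, Levy (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.
- Lee, Bravo, Cominetti (2025). Near-optimal sample complexity for MDPs via anchoring. *ICML*.
- Li, Wei, Chi, Gu, Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Ornstein (1969). On the existence of stationary optimal strategies. *Proc. AMS*.
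- Sidford, Wang, Wu, Ye (2018a). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Sidford, Wang, Wu, Yang, Ye (2018b). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Tiapkin, Gasnikov (2021). Primal-dual stochastic mirror descent for MDPs. arXiv:2103.00299.
- J. Wang, M. Wang, Yang (2022). Near sample-optimal reduction-based policy learning for average reward MDP. Preprint.
- M. Wang (2017). Randomized linear programming solves the discounted Markov decision problem in nearly-linear (sometimes sublinear) running time. arXiv:1704.01869.
- S. Wang, Blanchet, Glynn (2024). Optimal sample complexity for average reward Markov decision processes. *ICLR*.
- Y. Wang (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
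- Wilson (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
- Zhang, Xie (2023). Sharper model-free reinforcement learning for average-reward Markov decision processes. *COLT*.
- Zurek, Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.
- Zurek, Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Proofs for Section 5

### A.1 Proof of Lemma 5.3

Define a labelled chain as follows. From state $s$, draw $i\sim\pi(\cdot\mid s)$. Move to $\dagger$ with probability $1-\gamma$, and to $s'\sim P_i$ otherwise. Label the edge with $i$. Every walk reaches $\dagger$ after a geometric number of steps with mean $H$.

Sample a tree by Theorem 3.3, and let $\sigma(s)$ be the label of the tree edge leaving $s$. Write $C_\pi=I-\gamma P^\pi$ and $\pi(\sigma)=\prod_s\pi(\sigma(s)\mid s)$. By the matrix-tree theorem for the chain of $\sigma$, the trees labelled by $\sigma$ have total weight $\pi(\sigma)\det C_\sigma$. Thus
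$$\Pr(\sigma)=\pi(\sigma)\det C_\sigma/\det C_\pi.$$

Let $C_\pi^{(s)}$ be $C_\pi$ with column $s$ replaced by $r^\pi$. Each row $s'$ of this matrix is the $\pi(\cdot\mid s')$-average of the rows for the individual actions at $s'$. Cramer's rule and multilinearity of the determinant now give
$$
V^\pi(s)=\frac{\det C_\pi^{(s)}}{\det C_\pi}=\sum_\sigma\frac{\pi(\sigma)\det C_\sigma^{(s)}}{\det C_\pi}=\sum_\sigma\Pr(\sigma)V^\sigma(s).\qquad∎
$$

### A.2 Proof of Lemma 5.4

**Step 1: Location of the minimizers.** Let $F$ be $F_t$ or $F_t^-$. Since $M_{t-1}\succeq L_{t-1}$, the function $F-\psi$ is bounded below by a sum of at most $SR$ values of $\varphi$. Each such value is at least $-1/16$. Also $F(0)=\psi(0)\le3S$.

Hence $F(0)-\min F\le4SR$, and $F(x)\le F(0)$ implies $\psi(x)\le4SR$. For such $x$ and every $s$,
$$|x(s)|\le\frac1{16}+\frac{\log(4SR)}\kappa=\frac18 .$$

**Step 2: Maintaining $M_t$.** Write $R=2^p$ and let $\zeta=1/(2p)$. Keep at most one Laplacian at each level $0,\dots,p$. In round $t$, insert $K_t$ at level $0$. Whenever two Laplacians share a level, replace them by a sparsifier of their sum, computed by Theorem 3.1, at the next level. Let $M_t$ be the sum of the stored Laplacians.

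Each replacement increases this sum in the positive semidefinite order, which gives the first inequality in (3). Each $K_t$ passes through at most $p$ replacements, and $(1+\zeta)^p\le2$, which gives the second. There are fewer than $R$ replacements, each taking time $\tilde O(S)$. At most $\tilde O(S)$ edges are stored at any time.

**Step 3: Computing $x_t$.** Let $f(y)=F_t^-(y/\kappa)$. Its Hessian is a fixed Laplacian with $\tilde O(S)$ edges plus a positive diagonal matrix. The entries of that diagonal matrix change by a factor of at most $e$ when $y$ moves by at most $1$ in $\ell_\infty$. By Step 1, the set $\{f\le f(0)\}$ has diameter at most $\kappa/4$, and the initial gap is at most $4SR$.

Theorem 3.2 therefore gives, in time $\tilde O(S)$, a point $x$ with $F_t^-(x)\le\min F_t^-+(6R)^{-2}$. Because $F_t^-(x)-\|x\|_2^2$ is convex, $\|x-x_t^-\|_2\le1/(6R)$. Clipping $x$ to $[-\frac18,\frac18]^S$ does not increase its distance from $x_t^-$ and gives $x_t$.

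**Step 4: Remaining operations.** Sampling from $\mu_t$ by prefix sums, updating the weights, and maintaining $G_t$, $\bar\mu$ and $\bar v$ take time $O(N)+\tilde O(S)$ per round. They use $O(N)$ memory. ∎

## B Proofs for Section 6

*Proof of Lemma 6.1.* Let $(s_t)$ be a trajectory of $\sigma$ from $s$, and let $X=\sum_{t\ge0}\gamma^tr^\sigma(s_t)$ be its return.

**Step 1: Variance of the return.** For a vector $f$, define
$$
\mathcal V(f)=\mathbb E\sum_{t\ge0}\gamma^{2t+2}\,\mathrm{Var}\big(f(s_{t+1})\mid s_t\big).
$$
We have $X-V^\sigma(s)=\sum_t\gamma^{t+1}\big(V^\sigma(s_{t+1})-P^\sigma V^\sigma(s_t)\big)$. This is a sum of martingale differences, so $\mathrm{Var}X=\mathcal V(V^\sigma)$. With $h=V^*-\min V^*$, the vector $V^\sigma$ equals $h-q$ plus a constant. Hence $\mathrm{Var}X\le2\mathcal V(h)+2\mathcal V(q)$.

If $0\le f\le c$, then pointwise
$$
\gamma^2\big(P^\sigma f^2-(P^\sigma f)^2\big)\le\gamma^2P^\sigma f^2-f^2+2c\,(f-\gamma P^\sigma f)_+ .
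$$
Evaluate at $s_t$, multiply by $\gamma^{2t}$, sum, and take expectations. The first two terms telescope to $-f(s)^2\le0$. Therefore
$$\mathcal V(f)\le2c\,\mathbb E\sum_t\gamma^t(f-\gamma P^\sigma f)_+(s_t).$$

Now $q-\gamma P^\sigma q=\Delta^\sigma\ge0$, whose expected discounted sum is $q(s)$. Also $(h-\gamma P^\sigma h)_+\le r^\sigma+\Delta^\sigma$, whose expected discounted sum is $V^*(s)\le Q$. So $\mathcal V(q)\le2Qq(s)$ and $\mathcal V(h)\le2BQ$, which gives
$$\mathrm{Var}X\le4Q(B+q(s)).$$

**Step 2: Median of means.** Average $m=\lceil256QB/\alpha^2\rceil$ independent returns. By Chebyshev's inequality and $\alpha\le B$, with probability at least $3/4$ the error is at most
$$
2\sqrt{\mathrm{Var}X/m}\le\tfrac14\sqrt{\alpha^2+\alpha q(s)}\le\tfrac14(\alpha+q(s)).
$$
Truncating each trajectory after $\lceil H\log(4H/\alpha)\rceil$ steps changes each return by at most $\alpha/4$.

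Let $\hat V(s)$ be the median of $\lceil8\log(S/\delta)\rceil$ independent truncated averages. By Hoeffding's inequality, the claimed bound fails at $s$ with probability at most $\delta/S$. A union bound covers all states.

Since $QB/\alpha^2\ge1$, the total number of simulated steps is $\tilde O(SHQB/\alpha^2)$. Only running sums and the group averages are stored. ∎
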